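# A Staircase of Phase Transitions for Sparse PCA in the Doubly Sparse Deformed Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Dumitriu, Flynn, and Wang proved that PCA in the doubly sparse spiked Wigner model has the usual BBP threshold $\theta=1$, with no relation needed between the spike sparsity $p$ and the noise sparsity $q$. We show that PCA constrained to sparse vectors depends sharply on that relation. Let $d=nq\gg\log n$, $k=o(n)$, and $d^\ell\le k\ll d^{\ell+1}$. We prove that the spectral measures of the $k$-sparse unit vectors with respect to the noise are, asymptotically, exactly the probability measures whose density against the semicircle law is a nonnegative polynomial of degree at most $2\ell$. In particular, the largest eigenvalue among all $k\times k$ principal minors tends to $2\cos\frac{\pi}{\ell+2}$. Sparse PCA with the correct sparsity $k=np$ has an all-or-nothing transition at this value, so its threshold is worse than that of ordinary PCA once $np\ge(nq)^2$. We also find the thresholds for larger $k$, and for spikes chosen after the noise is revealed. The BBP law holds simultaneously for all $k$-sparse spikes if and only if $k\ll nq$.

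## 1 Introduction

### 1.1 Overview

**Spiked Random Matrix Models.** A spiked model hides a low-rank signal of strength $\theta$ in a random matrix. Principal component analysis (PCA) looks for the signal in the top eigenvector. The transition of Baik, Ben Arous, and Péché [BBP05], proved for Wigner noise in [Péc06, FP07, BGN11], says when this works. Dumitriu, Flynn, and Wang [DFW26a] extended it to a model in which the spike has about $np$ nonzero entries and the noise has about $nq$ nonzero entries per row.

**Informal Result 1** ([DFW26a]). *Let $np\to\infty$ and $nq\gg\log n$. If $\theta>1$, the top eigenvalue tends to $\theta+1/\theta$, and the squared overlap of the top eigenvector with the spike tends to $1-\theta^{-2}$. If $\theta\le1$, these limits are $2$ and $0$.*

**Sparse PCA.** Ordinary PCA does not use the sparsity of the spike. The canonical estimator that does use it maximizes the quadratic form of the data over $k$-sparse unit vectors. For dense sub-Gaussian noise and $k=o(n)$, a union bound shows that the noise contributes $o(1)$ to this maximum. The estimator with $k=np$ then succeeds for every fixed $\theta>0$.

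Sparse noise escapes this argument. A single vertex and its neighbors already support a unit vector on which the noise has quadratic form close to $1$. This leads to our main question:

> *Does imposing sparsity still improve PCA when the noise is sparse too?*

**A Staircase of Thresholds.** The answer depends on the integer part $\ell$ of $\log(np)/\log(nq)$. With $k=np$, the threshold of sparse PCA takes the successive values
$$0,\quad 1,\quad \sqrt2,\quad \tfrac{1+\sqrt5}{2},\quad \sqrt3,\quad\dots,\quad 2\cos\tfrac{\pi}{\ell+2},\quad\dots$$
The constraint helps when $\ell=0$, leaves the threshold unchanged when $\ell=1$, and hurts when $\ell\ge2$. Overestimating the sparsity can repair the damage, but success is not monotone in $k$.

These facts follow from a description of how the noise acts on all sparse vectors at once. On such vectors it is asymptotically $S+S^*$, where $S$ is an isometry and $S^*$ divides the size of a support by $nq$. A $k$-sparse vector is therefore annihilated after $\ell+1$ applications of $S^*$.

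### 1.2 Literature Review

**Doubly Sparse Models.** The sequel [DFW26b] gives sufficient conditions for distinguishing and recovery by several non-spectral algorithms. The one closest to our setting extends [DKWB19] and maximizes the quadratic form over sparse sign vectors. Our thresholds are exact, but they concern specific estimators and are not information-theoretic limits.

**Principal Minors and Isotropic Laws.** Extreme eigenvalues over all principal minors have been studied for dense Gaussian matrices in [CJL19, DJPY26]. The isotropic semicircle law [KY13], extended to sparse matrices in [HHW25], concerns vectors fixed independently of the matrix. Theorem 3 allows arbitrary dependence on the matrix and identifies every possible departure from the semicircle. To our knowledge, even its consequence for principal minors of sparse Wigner matrices is new.

**Tools.** Vectors built on balls in a sparse graph appear in [ADK21], which tridiagonalizes around a vertex, and in [GMM21], where "tree vectors" obstruct $\ell_2$-spread. Our lower bounds use vectors of this kind; the work lies in showing that nothing else can occur. Bollobás, Lee, and Letzter [BLL16] proved a related extremal property of balls in the hypercube, using compressions. Lemma 11 adapts the level-set method of Kahn and Szemerédi [FKS89]. Writing a semicircular operator as $S+S^*$ is standard in free probability [VDN92].

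### 1.3 Notation

We write $d=nq$ and $s=np$. The set of unit vectors in $\mathbb R^n$ with at most $k$ nonzero entries is $\Sigma_k$. The vector $x|_T$ agrees with $x$ on $T$ and vanishes elsewhere. "With high probability" means with probability tending to $1$.

The semicircle law on $[-2,2]$ is $\mu_{sc}$, and $c_j$ is its $j$-th moment. Its orthonormal polynomials satisfy
$$U_0=1,\qquad U_1(t)=t,\qquad tU_a=U_{a+1}+U_{a-1},\qquad U_a(2\cos\phi)=\frac{\sin((a+1)\phi)}{\sin\phi}.$$
Let $J_\ell$ be the adjacency matrix of the path on $\{0,\dots,\ell\}$, and let $E_{aa}$ be the matrix with a single $1$ in position $(a,a)$. Put
$$\rho_\ell=\lambda_1(J_\ell)=2\cos\tfrac{\pi}{\ell+2},\qquad \rho_\infty=2.$$

## 2 Model Setup

### 2.1 The Spikes

**Assumption 1.** Fix $r$ and $\theta_1>\dots>\theta_r>0$. Let $v_i=s^{-1/2}\tilde v_i\odot b_i$ for $i\in[r]$, where $\odot$ is the entrywise product. The entries of $\tilde v_i$ are centered, have variance one, and are uniformly sub-Gaussian. The entries of $b_i$ are $\mathrm{Ber}(p)$. All these entries are independent, and $1/n\ll p\ll1$.

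### 2.2 The Noise

**Assumption 2.** The symmetric matrices $W$ and $A$ have independent entries on and above the diagonal, and are independent of each other and of the spikes. The off-diagonal entries of $W$ are copies of a fixed centered sub-Gaussian variable $\xi$ of variance one. Its diagonal entries are uniformly sub-Gaussian. The entries of $A$ are $\mathrm{Ber}(q)$, and $d=nq\gg\log n$.

We write $N(i)=\{j\ne i:A_{ij}=1\}$.

### 2.3 The Model

As in [DFW26a], we observe
$$X=H+\sum_{i=1}^r\theta_iv_iv_i^T,\qquad H=d^{-1/2}\,W\odot A.$$
The spectral measure $\mu_x$ of a unit vector $x$ is defined by $\int f\,d\mu_x=x^Tf(H)x$.

### 2.4 The Tasks

**Definition 1** (Sparse PCA). For a *budget* $k=k_n$, let $\lambda^{(k)}(X)=\max_{x\in\Sigma_k}x^TXx$, and let $u^{(k)}$ be any maximizer.

Equivalently, $\lambda^{(k)}(X)$ is the largest eigenvalue among the $k\times k$ principal minors of $X$. We use it to distinguish $X$ from $H$, and we use $u^{(k)}$ to recover $v_1$.

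**Definition 2** (Depth). A budget $k=o(n)$ has *depth* $\ell\in\{0,1,2,\dots\}$ if $d^\ell\le k\ll d^{\ell+1}$. It has depth $\infty$ if $\log k/\log d\to\infty$.

Up to subsequences, this omits only the windows $k\sim cd^\ell$ with $\ell\ge1$ and $0<c\le1$.

## 3 Main Results

Assumptions 1 and 2 are in force throughout, and limits of random quantities are in probability. For finite $\ell$, define the compact set
$$\mathcal M_\ell=\Big\{Q\,d\mu_{sc}:\ Q\text{ a polynomial},\ \deg Q\le2\ell,\ Q\ge0\text{ on }\mathbb R,\ \int Q\,d\mu_{sc}=1\Big\}.$$
Let $\mathcal M_\infty$ consist of all probability measures on $[-2,2]$. We use the bounded-Lipschitz distance between measures.

**Theorem 3** (Spectral Measures of Sparse Vectors). *If $k$ has depth $\ell\le\infty$, then the Hausdorff distance between $\{\mu_x:x\in\Sigma_k\}$ and $\mathcal M_\ell$ tends to $0$.*

**Corollary 4** (Principal Minors). *If $k$ has depth $\ell\le\infty$, then $\lambda^{(k)}(H)\to\rho_\ell$. If $\ell<\infty$ and $f$ is continuous, the maximum and minimum of $x^Tf(H)x$ over $\Sigma_k$ tend to the largest and smallest eigenvalues of*
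$$F_\ell(f)=\Big(\int fU_aU_b\,d\mu_{sc}\Big)_{0\le a,b\le\ell}.$$

**Proof.** A nonnegative polynomial is a sum of squares. Hence $\mathcal M_\ell$ is the convex hull of the measures $(\sum_{a\le\ell}\beta_aU_a)^2d\mu_{sc}$ with $\|\beta\|=1$, and such a measure integrates $f$ to $\beta^TF_\ell(f)\beta$. Apply Theorem 3, together with $\|H\|\to2$ (Lemmas 9 and 16). For $f(t)=t$ we have $F_\ell(f)=J_\ell$. The case $\ell=\infty$ is immediate. ∎

For the planted model, a second integer $m$ counts how many neighborhoods of the spike's support fit in the budget.

**Theorem 5** (Sparse PCA). *Let $k$ have depth $\ell\le\infty$, and suppose $sd^m\le k\ll sd^{m+1}$ for a fixed integer $m\ge0$. Put*
$$z=\lambda_1(J_m+\theta_1E_{00}),\qquad \theta_c=\frac{U_{m+1}(\rho_\ell)}{U_m(\rho_\ell)}.$$
*Then $\lambda^{(k)}(X)\to\max\{\rho_\ell,z\}$, and $z>\rho_\ell$ exactly when $\theta_1>\theta_c$. Moreover, $\langle u^{(k)},v_i\rangle\to0$ for $i\ge2$, and*
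$$\langle u^{(k)},v_1\rangle^2\to\begin{cases}\dfrac{U_m(z)^2}{\sum_{a=0}^mU_a(z)^2},&\theta_1>\theta_c,\\[2mm]0,&\theta_1<\theta_c.\end{cases}$$
*The threshold $\theta_c$ is below, equal to, or above the BBP threshold $1$ according as $\ell$ is below, equal to, or above $2m+1$.*

Taking $m=0$ answers the question from the introduction.

**Corollary 6** (Correct Sparsity). *Let $(nq)^\ell\le np\ll(nq)^{\ell+1}$ and $k=\lceil np\rceil$. Then $\langle u^{(k)},v_1\rangle^2\to1$ if $\theta_1>\rho_\ell$, and $\langle u^{(k)},v_1\rangle^2\to0$ if $\theta_1<\rho_\ell$.*

So for $\ell\ge2$ and $1<\theta_1<\rho_\ell$, ordinary PCA correlates with the spike and sparse PCA does not.

Theorem 3 also describes spikes that depend on the noise. For $y\ge1$, let
$$\Gamma_\ell(y)=(y+y^{-1})I-J_\ell-y^{-1}E_{\ell\ell}.$$

**Theorem 7** (Worst-Case BBP). *Let $k$ have depth $\ell<\infty$ and let $\theta>0$. Define*
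$$y_+=\inf\{y\ge1:\lambda_{\min}(\Gamma_\ell(y))\ge\theta\},\qquad y_-=\inf\{y\ge1:\lambda_{\max}(\Gamma_\ell(y))\ge\theta\}.$$
*Then*
$$\max_{v\in\Sigma_k}\lambda_1(H+\theta vv^T)\to y_++y_+^{-1},\qquad \min_{v\in\Sigma_k}\lambda_1(H+\theta vv^T)\to y_-+y_-^{-1}.$$
*The first limit exceeds $2$ exactly when $\theta>4\sin^2\frac{\pi}{4\ell+6}$. The second exceeds $2$ exactly when $\theta>4\cos^2\frac{\pi}{2\ell+3}$.*

**Corollary 8** (Uniform BBP). *If $k\ll nq$, the limits in Informal Result 1 hold for $H+\theta vv^T$ uniformly over $v\in\Sigma_k$. Conversely, suppose $k\ge c\,nq$ for a constant $c>0$, and let $\theta>1$. Then there is $\epsilon>0$ such that, with high probability,*
$$\max_{v\in\Sigma_k}\lambda_1(H+\theta vv^T)\ge\theta+\theta^{-1}+\epsilon.$$

## 4 Numerical Illustration

The following values come from the formulas above, not from simulation.

| Threshold | $\ell=0$ | $1$ | $2$ | $3$ | $4$ |
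|---|---|---|---|---|---|
| Sparse PCA, $m=0$ | 0 | 1 | 1.414 | 1.618 | 1.732 |
| Sparse PCA, $m=1$ | – | 0 | 0.707 | 1 | 1.155 |
| Sparse PCA, $m=2$ | – | – | 0 | 0.618 | 0.866 |
| Some $k$-sparse spike creates an outlier | 1 | 0.382 | 0.198 | 0.121 | 0.081 |
| Every $k$-sparse spike creates an outlier | 1 | 2.618 | 3.247 | 3.532 | 3.683 |

For example, take $nq=n^{0.1}$, $np=n^{0.25}$, and $\theta_1=1.1$. Ordinary PCA has limiting squared overlap $0.174$. Sparse PCA has squared overlap $0$ at the correct budget $k=np$. This rises to $0.741$ at $k=n^{0.36}$ and returns to $0$ at $k=n^{0.41}$.

## 5 Future Directions

Our proof gives no rate of convergence. It also leaves open the windows $k\sim cd^\ell$ with $c<1$. There, only part of a neighborhood fits in the budget and the heaviest edges are preferred, so we expect the limit to depend on the law of $\xi$. Another question is whether the same staircase governs the semidefinite relaxation of sparse PCA.

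## 6 Preliminary Lemmas

In this section, $|\xi|\le K$ and $W$ has zero diagonal. Lemma 16 in the Appendix removes both restrictions.

### 6.1 Norm, Degrees, and Expansion

**Lemma 9.** *We have $\|H\|\to2$, $\lambda_1(H)\to2$, and $n^{-1}\operatorname{tr}H^j\to c_j$ for each $j$. Uniformly in $i$, $|N(i)|/d\to1$ and $\sum_jH_{ij}^2\to1$.*

**Proof.** We use [BBK17, Theorem 2.6 and (2.4)]. Suppose a symmetric matrix has independent centered entries of variance at most $1/n$, bounded by $1/Q$ with $2\le Q\le n^{1/13}$. Then its expected norm is at most $2+C\sqrt{\log n}/Q$, and its norm deviates from the mean by $t$ with probability at most $2e^{-cQ^2t^2}$.

Taking $Q=\min\{\sqrt d/K,n^{1/13}\}$ gives $\|H\|\le2+o(1)$. The semicircle law under Lindeberg's condition [BS10, Theorem 2.9] then gives the lower bounds and the moments. The last two claims follow from Bernstein's inequality and a union bound, since $d\gg\log n$. ∎

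**Lemma 10** (Private Neighbors). *Fix $\eta\in(0,1/2)$. With high probability, every $D\subset[n]$ with $|D|\le\eta n/d$ admits pairwise disjoint sets $N_*(i)\subset N(i)$, $i\in D$, each of size $\lfloor(1-2\eta)d\rfloor$.*

**Proof.** Let $|D|=u\le\eta n/d$. The number of vertices outside $D$ with a neighbor in $D$ is binomial, with mean $(n-u)(1-(1-q)^u)\in[(1-\eta)du,\,du]$. By Chernoff's bound, it falls below $(1-2\eta)du$ with probability at most $e^{-\eta^2du/2}$. Since $\sum_{u\ge1}n^ue^{-\eta^2du/2}\to0$, with high probability this happens for no such $D$. Apply Hall's theorem to $\lfloor(1-2\eta)d\rfloor$ copies of each vertex of $D$. ∎

### 6.2 Coordinates of Comparable Size

The next lemma says that two large coordinates of a vector interact only when their ratio is at least of order $\sqrt d$. For $\gamma>1$, call $x$ a *$\gamma$-grid vector* if each nonzero $\sqrt n|x_i|$ is an integer power of $\gamma$. For $R\ge1$, put
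$$\mathcal R(x)=\{(i,j):\ |x_i|>R^{-1}\sqrt d\,|x_j|>0\}.$$

**Lemma 11.** *Fix $\gamma>1$ and $R\ge1$. There are $y_0=y_0(R)$ and $C=C(K,\gamma)$ such that the following holds with high probability. Every $\gamma$-grid vector $x$ with $\|x\|\le1$, whose nonzero entries all have modulus at least $y_0/\sqrt n$, satisfies*
$$\Big|x^THx-2\sum_{(i,j)\in\mathcal R(x)}H_{ij}x_ix_j\Big|\le\frac CR.$$

**Proof.** Assume $\sqrt d>R$. Choose $y_0\ge e$ so that $(\log y)/y\le R^{-2}$ for $y\ge y_0$. A *level* is a power $y$ of $\gamma$ in $[y_0,\sqrt n]$; there are $O(\log n)$ levels. Let $n_y$ count the entries of modulus $y/\sqrt n$, and put
$$\alpha_y=\frac{n_yy^2}{n},\qquad t(x)=4\sum_yn_y\log\frac{en}{n_y},$$
omitting empty levels. Note that $\sum_y\alpha_y\le1$.

*One level.* Fix $x\ne0$ with lowest occupied level $y$. Let $Z(x)$ be the sum of $H_{ij}x_ix_j$ over unordered pairs whose smaller modulus is $y/\sqrt n$ and whose larger modulus is at most $\sqrt d/R$ times this. Then
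$$Z(x)=\frac{y^2}{n}\sum W_{ij}A_{ij}w_{ij},\qquad w_{ij}=\frac{nx_ix_j}{y^2\sqrt d},\qquad |w_{ij}|\le\frac1R,\qquad q\sum w_{ij}^2\le\frac{n_y}{y^2}.$$
Use $\mathbb Ee^{uW_{ij}A_{ij}}\le\exp(qu^2e^{K|u|}/2)$ with $u=\pm\lambda w_{ij}$ and $\lambda=(R/K)\log y$. Since $e^{K|u|}\le y$,
$$\mathbb E\exp\Big(\pm\lambda\sum W_{ij}A_{ij}w_{ij}\Big)\le\exp\frac{\lambda^2n_y}{2y}.$$
By Markov's inequality, outside an event of probability $2e^{-t(x)}$,
$$|Z(x)|\le\frac{R\log y}{2Ky}\,\alpha_y+\frac KR\cdot\frac{y^2}{\log y}\cdot\frac{t(x)}{n}.\tag{6.1}$$

*Union bound.* The function $u\log(en/u)$ increases on $[1,n]$, so
$$\sum_{u=1}^n\binom nu2^u\Big(\frac{en}{u}\Big)^{-4u}\le\sum_{u=1}^n\Big(\frac{en}{u}\Big)^{-2u}\le\frac1n.$$
Therefore $\sum_{x\ne0}e^{-t(x)}\le(1+1/n)^{O(\log n)}-1\to0$. With high probability, (6.1) holds for all admissible $x\neq0$.

*Summing the levels.* Let $x^{\ge y}$ keep the entries of level at least $y$. The quantity to be bounded is $2|\sum_yZ(x^{\ge y})|$, where $y$ ranges over the occupied levels. The first terms in (6.1) sum to at most $1/R$.

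For the second terms, put $C_\gamma=\gamma/(\gamma-1)$. Since $y/\log y$ increases for $y\ge e$, we have $\sum_{y'\le y}y'^2/\log y'\le C_\gamma y^2/\log y$. Exchanging the order of summation bounds the second terms by
$$\frac{4KC_\gamma}{R}\sum_y\frac{\alpha_y\log(ey^2/\alpha_y)}{\log y}\le\frac{4KC_\gamma}{R}\sum_y\Big(4\alpha_y+\frac1y\Big)\le\frac{4KC_\gamma(4+C_\gamma)}{R}.$$
Here we used $\alpha\log(1/\alpha)\le\alpha\log y+1/y$. ∎

### 6.3 Sparse Vectors with Small Entries

Let $H^{(T)}$ be the principal minor of $H$ on $T^c$.

**Lemma 12.** *Fix integers $j\ge0$ and $t,M\ge1$. There are $C=C(j,t,K)$ and $\delta>0$ such that the following holds with high probability. Let $|T|\le\delta n$, and let $x$ be supported in $T$ with $\|x\|\le1$ and $\|x\|_\infty\le t\sqrt{d/n}$. Let $g\in\mathbb R^{T^c}$ consist of the entries of $Hx$ on $T^c$, clipped to $[-M/\sqrt n,M/\sqrt n]$. Then*
$$\big|g^T(H^{(T)})^jg-c_j\|x\|^2\big|\le C/M.$$

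**Proof.** Fix $T$ and $x$. The variables $Y_i=\sqrt n(Hx)_i$, $i\notin T$, are i.i.d. and independent of $H^{(T)}$. They are centered, with $\mathbb EY_i^2=\|x\|^2$ and $\mathbb EY_i^4\le3+K^2t^2$. After clipping, their mean is at most $1/M$ in modulus, and their variance $\sigma^2$ is within $C/M^2$ of $\|x\|^2$.

The Hanson–Wright inequality [RV13, Theorem 1.1] states that, for independent centered coordinates $Z_i$ with sub-Gaussian norms at most $B$,
$$\mathbb P\big(|Z^TFZ-\mathbb EZ^TFZ|>u\big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{B^4\|F\|_F^2},\frac{u}{B^2\|F\|}\Big\}\Big).$$
Condition on $H^{(T)}$, and apply this to $\tilde g=g-\mathbb Eg$ and $F=(H^{(T)})^j$. If $\|H^{(T)}\|\le3$, then
$$\big|\tilde g^TF\tilde g-\sigma^2n^{-1}\operatorname{tr}F\big|\le1/M\tag{6.2}$$
except with probability $2e^{-c'n}$, where $c'=c'(j,M)>0$.

For each $T$, take a $1/M$-net of the admissible vectors $x$, of size at most $(3M)^{|T|}$. There are at most $(3eM/\delta)^{\delta n}$ pairs $(T,x)$ in all. For small enough $\delta\le1/M$, with high probability $\|H\|\le3$ and (6.2) holds for all these pairs.

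On this event, $\|g\|\le3$ and $\|g-\tilde g\|\le1/M$, and $x\mapsto g$ is $3$-Lipschitz. Zeroing the rows and columns in $T$ changes $H^j$ by a matrix of rank $O(|T|)$ and bounded norm. Hence $|\operatorname{tr}F-\operatorname{tr}H^j|\le C\delta n$. Combining these bounds with (6.2) and Lemma 9 proves the claim. ∎

## 7 Proofs of Main Results

### 7.1 Passing to the Limit

We first prove Theorem 3 and the convergence of $\lambda^{(k)}(X)$ in Theorem 5. Both are stable under small changes of $H$ in operator norm. Indeed, $\lambda^{(k)}$ is $1$-Lipschitz. Also, by polynomial approximation, $\mu_x$ is uniformly continuous in $H$ on $\{\|H\|\le3\}$, uniformly in $x$. By Lemma 16, we may therefore work in the setting of Section 6.

Realize all the matrices on one probability space. It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely. Lemmas 9–12 and 17, with rational parameters and tolerances, supply countably many events of high probability. By a diagonal choice and Borel–Cantelli, there is a further subsequence along which, almost surely, each of these events holds for all large $n$.

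Fix such an outcome and a free ultrafilter $\omega$ on this subsequence. A bounded sequence converges if it has the same limit along every free ultrafilter, so it remains to identify the limits along $\omega$. **Until the end of the eigenvalue argument in Section 7.4, all limits in $n$ and all $o(\cdot)$ symbols refer to $\omega$.**

Let $\mathcal H$ be the real Hilbert space of bounded sequences $x=(x_n)$, $x_n\in\mathbb R^n$, with inner product $\lim\langle x_n,x_n'\rangle$, modulo null sequences. The matrices $H$ define a self-adjoint operator on $\mathcal H$ of norm $2$, still denoted by $H$. Restriction to a sequence of sets is a well-defined contraction. We usually omit the index $n$.

For a positive sequence $\kappa$, let $\mathcal K(\kappa)$ consist of the vectors having a representative with support of size $o(\kappa)$. In particular, $\mathcal K(1)=\{0\}$.

**Lemma 13.** *The subspace $\mathcal K(\kappa)$ is closed. Let $P_\kappa$ be the orthogonal projection onto it, and let $x^{[t]}$ keep the entries of a representative of $x$ that exceed $t/\sqrt\kappa$ in modulus. Then:*

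1. *$x\perp\mathcal K(\kappa)$ if and only if $x|_T=0$ whenever $|T|=o(\kappa)$;*
2. *$x-x^{[t]}\perp\mathcal K(\kappa)$, and $x^{[t]}\to P_\kappa x$ as $t\to\infty$;*
3. *$P_\kappa x=x|_T$ for some $T$ with $|T|=o(\kappa)$.*

**Proof.** Part 1 follows from $\|x|_T\|^2=\langle x,x|_T\rangle$, and it implies $x-x^{[t]}\perp\mathcal K(\kappa)$.

Let $a=\inf_t\|x^{[t]}\|^2$. Let $t_n$ be the largest positive integer $t\le n$ with $\|x_n^{[t]}\|^2\ge a-1/t$, or $1$ if there is none. Then $t_n\to\infty$. The vector $x'=(x_n^{[t_n]})$ has support of size $O(\kappa/t_n^2)$ and satisfies $\|x'\|^2\ge a$. Hence
$$\|x^{[t]}-x'\|^2=\|x^{[t]}\|^2-\|x'\|^2\to0\qquad(t\to\infty).$$
Thus $x'\in\mathcal K(\kappa)$ and $x-x'\perp\mathcal K(\kappa)$. This proves closedness and the remaining claims. ∎

### 7.2 The Noise as a Shift

**Proposition 14.** *There are a closed $H$-invariant subspace $\mathcal F\supset\mathcal K(n)$ and an isometry $S:\mathcal F\to\mathcal F$ such that:*

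- *(a) $H=S+S^*$ on $\mathcal F$;*
- *(b) $S^*\mathcal K(\kappa)\subset\mathcal K(\kappa/d)$ whenever $\kappa\le n$;*
- *(c) $S^*x=0$ if $x$ is supported on $T$, where $|T|=o(n)$ and $\max_i|N(i)\cap T|=o(d)$.*

**Proof.** Put $\mathcal T=\mathcal K(n)\ominus\mathcal K(n/d)$. We construct $S$ first on $\mathcal K(n/d)$, and then on $\mathcal T$ and its images.

**Construction on $\mathcal K(n/d)$.** Let $x$ be supported on $D$ with $|D|=o(n/d)$. By Lemmas 9 and 10, there are disjoint sets $N_*(i)\subset N(i)$, $i\in D$, with
$$\eta_n:=\max_{i\in D}|N(i)\setminus N_*(i)|/d\to0.$$
Define
$$Lx=\sum_{i\in D}x_i\sum_{j\in N_*(i)}H_{ij}e_j.$$
This vector has support of size $o(n)$. Disjointness and Lemma 9 give $\|Lx\|=\|x\|$ in $\mathcal H$.

Two choices of the sets $N_*$, with errors $\eta_n$ and $\eta_n'$, give vectors differing by at most $K(\sqrt{\eta_n}+\sqrt{\eta_n'})\|x\|$. So the choice does not matter. Using one choice on a union of supports shows that $L$ is linear and independent of the representative. Thus $L:\mathcal K(n/d)\to\mathcal K(n)$ is an isometry. Extend it by zero on $\mathcal T$.

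Given a set $T$ and $\epsilon>0$, let $D_\epsilon=\{i\in D:|N_*(i)\cap T|>\epsilon d\}$. By disjointness, $|D_\epsilon|\le|T|/(\epsilon d)$. Moreover,
$$\|(Lx)|_T\|^2\le K^2\epsilon\|x\|^2+2K^2\|x|_{D_\epsilon}\|^2.\tag{7.1}$$
If $|T|=o(\kappa)$ and $x\perp\mathcal K(\kappa/d)$, the last term vanishes for every $\epsilon$, so $(Lx)|_T=0$. Taking adjoints proves (b) for $L^*$. If $T$ is as in (c), then $D_\epsilon$ is empty for $\omega$-most $n$. So (7.1) also proves (c) for $L^*$.

**Compression to $\mathcal K(n)$.** We claim that
$$\langle x,Hx\rangle=2\langle x,Lx\rangle\qquad\text{for all }x\in\mathcal K(n).\tag{7.2}$$
By polarization, this means $P_nH=L+L^*$ on $\mathcal K(n)$.

Rounding moduli down to a $\gamma$-grid changes a vector by at most $(\gamma-1)$ times its norm. By continuity and scaling, we may assume that the representatives are $\gamma$-grid vectors of norm at most $1$ and support $o(n)$, with $\gamma$ rational. Use Lemma 13 with $\kappa=n/d$ to write $P_{n/d}x=x|_D$, and choose sets $N_*$ on $D$.

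Fix an integer $R$ and a number $y\ge y_0(R)$. Deleting the entries below $y/\sqrt n$ removes squared norm $o(1)$, so it does not change $x\in\mathcal H$. After this deletion, Lemma 11 applies. It remains to compare
$$\sum_{(i,j)\in\mathcal R(x)}H_{ij}x_ix_j\qquad\text{with}\qquad\sum_{i\in D}\sum_{j\in N_*(i)}H_{ij}x_ix_j,$$
where the second sum tends to $\langle x,Lx\rangle$. Each pair in $\mathcal R(x)$ satisfies
$$|H_{ij}x_ix_j|\le KRx_i^2/d,\qquad |x_i|>(y/R)\sqrt{d/n}.$$
The pairs that occur in only one of the two sums are of three kinds.

- Pairs in $\mathcal R(x)$ with $i\notin D$ contribute at most $2KR\|x^{[y/R]}|_{D^c}\|^2$. This tends to $0$ as $y\to\infty$, by Lemma 13.
- Pairs in $\mathcal R(x)$ with $i\in D$ and $j\notin N_*(i)$ contribute at most $KR\eta_n\to0$.
- Pairs outside $\mathcal R(x)$ with $j\in N_*(i)$ satisfy $|H_{ij}x_ix_j|\le Kx_j^2/R$. Each $j$ occurs at most once, so they contribute at most $K/R$.

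Letting $y\to\infty$ and then $R\to\infty$ proves (7.2).

**Leaving $\mathcal K(n)$.** Let $B=(I-P_n)H$, viewed as a map from $\mathcal K(n)$ to $\mathcal K(n)^\perp$. Let $\tilde H$ be the compression of $H$ to $\mathcal K(n)^\perp$. The degree bound gives $H\mathcal K(n/d)\subset\mathcal K(n)$, so $B$ vanishes on $\mathcal K(n/d)$. We claim that
$$\langle Bx,\tilde H^jBx\rangle=c_j\|x\|^2\qquad\text{for all }x\in\mathcal T,\ j\ge0.\tag{7.3}$$
By Lemma 13 and continuity, we may assume that the representatives have norm at most $1$, support $o(n)$, and entries at most $t\sqrt{d/n}$ for a fixed integer $t$.

Put $z_a=\tilde H^aBx$. Choose $T$ of size $o(n)$ containing the support of $x$ and the supports of representatives of $P_nHx$ and $P_nHz_0,\dots,P_nHz_{j-1}$. Every $z_a$ vanishes on $T$, because $z_a\perp\mathcal K(n)$. Therefore
$$(Hx)|_{T^c}=z_0,\qquad H^{(T)}z_a=z_{a+1}\quad(a<j).$$
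Since $z_0\perp\mathcal K(n)$, Lemma 13 shows that clipping $z_0$ at $M/\sqrt n$ changes it by a vector whose norm tends to $0$ as $M\to\infty$. Lemma 12 holds for all small sets simultaneously, so it applies to this $T$. Letting $M\to\infty$ gives (7.3).

**Definition of $S$.** For $x\in\mathcal T$ and $a\ge0$, put $V_ax=U_a(\tilde H)Bx$. Polarizing (7.3) gives $\langle V_ax,V_bx'\rangle=\delta_{ab}\langle x,x'\rangle$. In particular, $B^*V_ax=\delta_{a0}x$. Define
$$\mathcal F=\mathcal K(n)\oplus\bigoplus_{a\ge0}V_a\mathcal T,\qquad S|_{\mathcal K(n)}=L+B,\qquad SV_ax=V_{a+1}x.$$
This is an isometry. Its adjoint satisfies $S^*=L^*$ on $\mathcal K(n)$, which gives (b) and (c). It also satisfies $S^*V_ax=V_{a-1}x$, where $V_{-1}x=x$.

On $\mathcal K(n)$, (7.2) gives $H=L+L^*+B=S+S^*$. On $V_a\mathcal T$, the recurrence for $U_a$ gives
$$HV_ax=\tilde HV_ax+B^*V_ax=V_{a+1}x+V_{a-1}x.$$
This proves (a) and the invariance of $\mathcal F$. ∎

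### 7.3 Spectral Measure Proof

**Lemma 15.** *For $w,w'\in\ker S^*$ and every polynomial $f$,*
$$S^aw=U_a(H)w,\qquad\langle w,f(H)w'\rangle=\langle w,w'\rangle\int f\,d\mu_{sc}.\tag{7.4}$$
*If $x\in\mathcal F$ is a unit vector with $(S^*)^{\ell+1}x=0$, then $\mu_x\in\mathcal M_\ell$.*

**Proof.** By Proposition 14(a), the vectors $S^aw$ satisfy the recurrence defining $U_a(H)w$. Since $\langle w,S^aw'\rangle=0$ for $a\ge1$, expanding $f$ in the polynomials $U_a$ proves (7.4).

For the last claim, let $w_a=(I-SS^*)(S^*)^ax\in\ker S^*$. A telescoping sum gives
$$x=\sum_{a=0}^\ell S^aw_a=\sum_{a=0}^\ell U_a(H)w_a.$$
By (7.4), $\mu_x=Q\,d\mu_{sc}$ with $Q(t)=\|\sum_{a\le\ell}U_a(t)w_a\|^2$. This is a nonnegative polynomial of degree at most $2\ell$. ∎

We will also use the following *trimming* observation. A bounded vector with support of size at most $(1+o(1))k$ is within $o(1)$ of its restriction to its $k$ largest entries.

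**Proof of Theorem 3.** Suppose first that $\ell<\infty$. Any sequence of vectors in $\Sigma_k$ defines a unit vector $x\in\mathcal K(\min\{d^{\ell+1},n\})$. Proposition 14(b) gives $(S^*)^{\ell+1}x\in\mathcal K(1)=\{0\}$. By Lemma 15, the spectral measures of the sequence converge to an element of $\mathcal M_\ell$.

Conversely, let $Q\,d\mu_{sc}\in\mathcal M_\ell$. Write $Q=Q_1^2+Q_2^2$, with both degrees at most $\ell$. After rotating the pair $(Q_1,Q_2)$, we may assume that $Q_2$ has no term of degree $\ell$. The coordinate vectors $e_1,e_2$ lie in $\ker S^*$ by Proposition 14(c). By (7.4), the vector
$$x=Q_1(H)e_1+Q_2(H)e_2$$
has spectral measure $Q\,d\mu_{sc}$. It is supported on the union of the ball of radius $\ell$ around vertex $1$ and the ball of radius $\ell-1$ around vertex $2$. This set has at most $(1+o(1))d^\ell$ elements. Trimming and normalizing give a representative in $\Sigma_k$. Since $\mathcal M_\ell$ is compact, the two inclusions prove Hausdorff convergence.

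If $\ell=\infty$, the first inclusion follows from $\|H\|=2$. The second follows from the construction above, because $\bigcup_{\ell<\infty}\mathcal M_\ell$ is dense in $\mathcal M_\infty$. ∎

### 7.4 Sparse PCA Proof

**Proof of Theorem 5.**

**Eigenvalue.** By Lemma 17, the spikes define orthonormal vectors $v_i\in\mathcal K(n)$. The same lemma and Proposition 14(c) give $S^*v_i=0$. The fourth-moment bound in Lemma 17 gives $\|v_i|_T\|^4\le C|T|/s$, so $v_i\perp\mathcal K(s)$.

The vectors $S^av_i$, for $a\ge0$ and $i\in[r]$, are orthonormal. Their closed span $\mathcal V$ is invariant under both $S$ and $S^*$, so it reduces $S^*$, $H$, and $X$.

Let $x$ be defined by a sequence in $\Sigma_k$. Then $x\in\mathcal K(\min\{sd^{m+1},n\})$. For $a>m$, Proposition 14(b) gives $(S^*)^ax\in\mathcal K(s)$, and hence $\langle x,S^av_i\rangle=0$. We can therefore write
$$x=\sum_{i=1}^r\sum_{a=0}^m\beta_{i,a}S^av_i+x',\qquad x'\in\mathcal F\ominus\mathcal V.$$
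If $\ell<\infty$, then $(S^*)^{\ell+1}x'=0$, because projection onto $\mathcal V$ commutes with $S^*$. By Lemma 15, $\langle x',Hx'\rangle\le\rho_\ell\|x'\|^2$. This bound also holds when $\ell=\infty$. Thus
$$\langle x,Xx\rangle=\sum_{i=1}^r\beta_i^T(J_m+\theta_iE_{00})\beta_i+\langle x',Hx'\rangle\le\max\{z,\rho_\ell\}.$$

For the lower bound, first note that $\lambda^{(k)}(X)\ge\lambda^{(k)}(H)\to\rho_\ell$. Next let $\beta$ be the top unit eigenvector of $J_m+\theta_1E_{00}$. The vector $\sum_{a\le m}\beta_aU_a(H)v_1$ has unit norm and quadratic form $z$. Its support has size at most $(1+o(1))sd^m$, so it can be trimmed into $\Sigma_k$.

By Section 7.1, we have now proved $\lambda^{(k)}(X)\to\max\{\rho_\ell,z\}$ in probability for the original model. The remaining arguments take place in that model.

**Threshold.** For $\zeta\ge\rho_m$, the vector $(U_m(\zeta),\dots,U_0(\zeta))$ has positive entries. It is an eigenvector of $J_m+\theta E_{00}$ with eigenvalue $\zeta$ when $\theta=U_{m+1}(\zeta)/U_m(\zeta)$. By Perron–Frobenius, it is then the top eigenvector.

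The hypotheses imply $m\le\ell$, and $z$ is strictly increasing in $\theta_1$. Hence $z>\rho_\ell$ exactly when $\theta_1>\theta_c$. Differentiating the simple eigenvalue $z$ gives
$$\frac{dz}{d\theta_1}=\frac{U_m(z)^2}{\sum_{a\le m}U_a(z)^2}.$$
For finite $\ell$ and $\phi=\pi/(\ell+2)$, the sign of $\theta_c-1$ is that of
$$\sin((m+2)\phi)-\sin((m+1)\phi)=2\cos\tfrac{(2m+3)\phi}{2}\,\sin\tfrac\phi2.$$
This is the sign of $\ell-2m-1$. For $\ell=\infty$, we have $\theta_c=(m+2)/(m+1)>1$.

**Overlap.** We use the usual convexity argument. Testing with $u^{(k)}$ gives, for $h>0$,
$$\frac{\lambda^{(k)}(X)-\lambda^{(k)}(X-hv_iv_i^T)}{h}\le\langle u^{(k)},v_i\rangle^2\le\frac{\lambda^{(k)}(X+hv_iv_i^T)-\lambda^{(k)}(X)}{h}.\tag{7.5}$$
For small $h$, the eigenvalue result applies to all three matrices. Let $n\to\infty$ and then $h\to0$. The squared overlap converges to the derivative of $\max\{\rho_\ell,z\}$ with respect to $\theta_i$, whenever this derivative exists. It is zero for $i\ge2$. For $i=1$, it is zero below $\theta_c$ and equals $dz/d\theta_1$ above $\theta_c$. ∎

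### 7.5 Worst-Case Proofs

**Proof of Theorem 7.** Fix $y>1$, and put $\zeta=y+y^{-1}$ and $G=(\zeta-H)^{-1}$. With high probability $\lambda_1(H)<\zeta$. In that case, for every $v$,
$$\lambda_1(H+\theta vv^T)>\zeta\quad\Longleftrightarrow\quad\theta\,v^TGv>1.\tag{7.6}$$

Apply Corollary 4 to a continuous $f$ that equals $(\zeta-t)^{-1}$ near $[-2,2]$. In the basis $(U_a)$ of $L^2(\mu_{sc})$, multiplication by $t$ is the adjacency operator $J_\infty$ of the half-line. So $F_\ell(f)$ is the leading block of $(\zeta-J_\infty)^{-1}$. Since $\int(\zeta-t)^{-1}d\mu_{sc}=1/y$, the Schur complement formula gives $F_\ell(f)=\Gamma_\ell(y)^{-1}$. Therefore
$$\max_{v\in\Sigma_k}v^TGv\to\frac1{\lambda_{\min}(\Gamma_\ell(y))},\qquad\min_{v\in\Sigma_k}v^TGv\to\frac1{\lambda_{\max}(\Gamma_\ell(y))}.$$
The derivative $\Gamma_\ell'(y)=(1-y^{-2})I+y^{-2}E_{\ell\ell}$ is positive definite for $y>1$. Both extreme eigenvalues of $\Gamma_\ell(y)$ therefore increase strictly to infinity. Apply (7.6) on either side of $y_\pm$, and use $\lambda_1(H+\theta vv^T)\ge\lambda_1(H)\to2$. This gives the two limits.

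Finally, $\Gamma_\ell(1)$ has eigenvectors $(\sin((a+1)\phi))_{0\le a\le\ell}$ and eigenvalues $4\sin^2(\phi/2)$, where
$$\phi=\frac{(2b+1)\pi}{2\ell+3},\qquad b=0,\dots,\ell.$$
The cases $b=0$ and $b=\ell$ give the two thresholds. ∎

**Proof of Corollary 8.** If $k\ll d$, the depth is $0$ and $\Gamma_0(y)=y$. So $y_+=y_-=\max\{1,\theta\}$, which gives the uniform eigenvalue limit. This limit is differentiable in $\theta$, with derivative $(1-\theta^{-2})_+$. The argument of (7.5), applied to $\lambda_1$, gives the uniform overlap limit.

For the converse, let $\zeta=\theta+\theta^{-1}$ and $G=(\zeta-H)^{-1}$, which is positive definite with high probability. Corollary 4 with $k=1$ gives $G_{11}\to1/\theta$. Hence
$$\langle He_1,Ge_1\rangle=\zeta G_{11}-1\to\theta^{-2}.$$
The vector $He_1$ has at most $2d$ nonzero entries with high probability. Split it into $M=\lceil3/c\rceil$ pieces with disjoint supports of size at most $k-1$. One piece $w$ satisfies $w^TGe_1\ge1/(2M\theta^2)$. Also $\|w\|\le3$ and $|w_1|\le|H_{11}|\to0$.

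For fixed $t>0$, let $v\in\Sigma_k$ be the normalization of $e_1+tw$. Then
$$v^TGv\ge\frac{\theta^{-1}+t/(M\theta^2)}{1+9t^2}-o(1).$$
For small $t$, this exceeds $1/\theta$ by a positive constant. The resolvent is Lipschitz in $\zeta$ away from the spectrum, so the strict inequality persists at $\zeta+\epsilon$ for some fixed $\epsilon>0$. Now apply (7.6). ∎

## A Appendix

### A.1 Reduction to Bounded Entries

For large $K$, let $\xi_K$ be $\xi\mathbf 1_{|\xi|\le K}$, centered and rescaled to variance one. Let $H_K$ be obtained from $H$ by transforming each off-diagonal $W_{ij}$ in this way and deleting the diagonal.

**Lemma 16.** $\displaystyle\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E\|H-H_K\|=0$.

**Proof.** The diagonal has expected norm $O(\sqrt{\log n/d})\to0$. Put $\Delta_K=\xi-\xi_K$. Then $\Delta_K\to0$ pointwise, and $|\Delta_K|\le C(1+|\xi|)$ for large $K$. By dominated convergence, for a small fixed $c>0$,
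$$\epsilon_K:=\mathbb Ee^{c\Delta_K^2}-1\to0.$$

Let $Z$ be an $n\times n$ matrix of i.i.d. copies of $\Delta_KA_{12}$. Its strictly upper triangular part is a conditional expectation of $Z$. By Jensen's inequality,
$$\mathbb E\|H-H_K\|\le2d^{-1/2}\,\mathbb E\|Z\|+o(1).$$
Seginer's theorem [Seg00, Theorem 1.1] bounds the expected norm of a matrix with i.i.d. centered entries by an absolute constant times the sum of its expected maximal row and column Euclidean norms. Bounding a maximum by an exponential sum gives
$$\mathbb E\max_i\sum_jZ_{ij}^2\le c^{-1}\log\big(n(1+q\epsilon_K)^n\big)\le c^{-1}(\log n+d\epsilon_K).$$
The same bound holds for columns. Since $d\gg\log n$, the upper limit in $n$ is $O(\sqrt{\epsilon_K})$. ∎

### A.2 Concentration of the Spikes

**Lemma 17.** *Let $T_i$ be the support of $b_i$. Then*
$$|T_i|/s\to1,\qquad\langle v_i,v_j\rangle\to\delta_{ij},\qquad\max_a|N(a)\cap T_i|/d\to0.$$
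*Moreover, $\sum_a(v_i)_a^4\le C/s$ with high probability, for a constant $C$.*

**Proof.** The quantities $|T_i|/s$, $\langle v_i,v_j\rangle$, and $s\sum_a(v_i)_a^4$ have means $1$, $\delta_{ij}$, and $O(1)$, respectively. Each has variance $O(1/s)$, so Chebyshev's inequality applies.

The variable $|N(a)\cap T_i|$ is binomial with mean at most $dp$. For fixed $\epsilon>0$ and large $n$, it exceeds $\epsilon d$ with probability at most $(ep/\epsilon)^{\epsilon d}\le e^{-\epsilon d}$. A union bound over $a$ completes the proof. ∎
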